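# Energy Parity Games with Minimum Updates

Claude

*Autonomous unpublished manuscript*

### One Resource May Be Erased, Two May Not

**Abstract.** In the Galois energy games of Lemke and Bisping, resources may cap and copy one another through minimum updates. Winning budgets are computable for reachability objectives, while the parity case was left open. We classify every finite set Π of minimum patterns, used together with vector addition on vectors of naturals of any dimension. If no composition of patterns maps a vector with two nonzero entries to zero, then the minimal winning budgets of energy parity games are computable. Otherwise, the known initial credit problem is undecidable, and minimal budgets are uncomputable even for safety objectives. In particular, multi-dimensional energy parity games stay decidable when one fixed resource can be reset. The main step is to decide whether a player can confine all plays to a finite set of configurations in a game with one testable counter and any number of untested integer counters. We obtain no complexity bound.

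## 1 Introduction

A controller that runs forever has to keep making progress without exhausting its resources. *Energy parity games* model this task. Their algorithms assume that each move adds a fixed vector, which excludes games as simple as this one:

| From | To | Update |
|---|---|---|
| Depot (controller) | Depot | Charge ← min{Charge + 1, Cells} |
| Depot (controller) | Depot | −2 Coins, +1 Cells |
| Depot (controller) | Flight | −3 Charge |
| Flight (weather) | Depot | +1 Coins |
| Flight (weather) | Depot | −1 Cells, +2 Coins |

**Example 1.** A delivery drone has to fly infinitely often. It can be charged only up to its number of battery cells. A storm destroys a cell but raises the fee, and new cells can be bought. Starting without charge, the minimal budgets of cells and coins are (3,0), (2,2), (1,4) and (0,6). The bound on the charge is itself an unbounded resource, so in games of this kind it cannot be moved into the game graph.

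Lemke and Bisping [16] introduced *Galois energy games* to handle such updates, and they compute minimal budgets for reachability objectives. They ask whether parity objectives can be handled beyond vector addition, and they propose classifying energy parity games as further research.

For vector addition alone, Abdulla et al. [2] compute the minimal budgets of energy parity games, and Colcombet et al. [8] determine the complexity of deciding the winner. Beyond it, there are several warnings. A cap by a component that stays zero is a reset, and systems with several resets have undecidable boundedness and recurrence problems [10, 17]. Minima also arise in energy games with imperfect information, whose unknown initial credit problem is undecidable [9].

One reset can be simulated by one zero test, and then the single-player problem is decidable [4]. For two players this route fails: energy games on one-counter arenas are undecidable from two energy dimensions on [1]. The recent classification of energy-like games over graph monoids [19] covers neither resets nor minima. We know of no earlier decidability result for multi-dimensional energy parity games with even one reset.

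We find the exact border for minimum updates. The number of resources and the number of caps are irrelevant. What matters is whether some sequence of minimum updates can erase two resources.

**Contributions**

- Section 2 states the *dichotomy* for all finite sets of minimum patterns (Theorem 5).
- Section 3 decides *bounding games on one-counter arenas* in every dimension, where one finite set must contain all plays. The defender turns out to have periodic winning strategies (Theorem 11).
- Section 4 uses this to *compute minimal budgets* when two resources cannot be erased.
- Section 5 proves that the known initial credit problem is *undecidable in all remaining cases*.
- Section 6 gives *instances*, including caps, copies and resets.

## 2 Energy Parity Games

As in [16], the energy-bounded player is the *attacker* and her opponent is the *defender*. Energies are vectors in $\mathbb N^n$, ordered component-wise. We write $[n]=\{1,\dots,n\}$.

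### 2.1 Games with Minimum Updates

**Definition 2 (Pattern).** A *pattern* on $k$ components is a tuple $\pi=(D_1,\dots,D_k)$ of nonempty subsets of $[k]$. For $n\ge k$ it acts on $\mathbb N^n$ by $\pi(e)_i=\min_{j\in D_i}e_j$ for $i\le k$, and $\pi(e)_i=e_i$ for $i>k$.

Every update in the class $\mathcal U_n$ of [16] is a pattern followed by a vector addition. Throughout, $\Pi$ is a finite set of patterns on $k$ components.

**Definition 3 (Π-game, winning).** A *Π-game* of dimension $n\ge k$ is a finite directed multigraph. Each position $g$ belongs to one player and has a priority $\mathrm{pr}(g)\in\mathbb N$. Each edge either applies a pattern from $\Pi$ or adds a vector from $\mathbb Z^n$. The owner of the current position chooses the next edge.

The attacker wins a play if no component ever becomes negative, and the play either ends in a defender deadlock or is infinite with even least recurring priority. The *winning budget* $\mathsf{Win}(g)$ is the set of energies with which she has a winning strategy from $g$.

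If all priorities are odd, this is the reachability objective of [16]. If all are even, it is the *safety* objective.

Updates are monotonic, so $\mathsf{Win}(g)$ is upward-closed. By Dickson's lemma it has finitely many minimal elements, its *Pareto front*. The *known initial credit problem* asks whether $e\in\mathsf{Win}(g)$, and the *unknown initial credit problem* asks whether $\mathsf{Win}(g)\neq\varnothing$.

### 2.2 The Dichotomy

**Definition 4 (Doubly erasing).** $\Pi$ is *doubly erasing* if some composition of its patterns maps some vector of $\mathbb N^k$ with at least two nonzero entries to $0$.

The support of $\pi(e)$ depends only on the support of $e$. So this property can be checked by a search through the subsets of $[k]$.

**Theorem 5 (Dichotomy).**

1. If $\Pi$ is not doubly erasing, then the Pareto fronts of Π-games of any dimension are computable. In particular, both initial credit problems are decidable.
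2. If $\Pi$ is doubly erasing, then the known initial credit problem is undecidable for Π-games of dimension $k+2$ with priorities $0$ and $1$. In that dimension, Pareto fronts are uncomputable even for the safety objective.

A *selection* of $\pi$ is a map $f\colon[n]\to[n]$ with $f(i)\in D_i$ for $i\le k$ and $f(i)=i$ for $i>k$. It acts on energies by $e\mapsto e\circ f$. For each $e$ we have $\pi(e)\le e\circ f$ for all selections $f$, with equality for at least one.

**Lemma 6.** If $\Pi$ is not doubly erasing, then every composition of selections of its patterns takes at least $n-1$ values.

*Proof.* Suppose that $F=f_1\circ\dots\circ f_r$ omits two indices. Both lie in $[k]$. Let $e$ be $1$ at these indices and $0$ elsewhere. Applying the corresponding patterns $\pi_1,\dots,\pi_r$ in this order gives at most $e\circ F=0$. ∎

## 3 Deciding Bounding Games with One Counter

In the *bounding games* of Jurdziński, Lazić and Schmitz [13], one player tries to keep a sum of integer vectors bounded. We take these games to infinite arenas, and we require one bound for all plays.

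### 3.1 Enclosures and Refutations

**Definition 7 (Arena, enclosure, refutation).** A *$d$-arena* is a countable directed multigraph of finite out-degree. Each vertex belongs to one player, and each edge has a weight in $\mathbb Z^d$.

Let $T$ be a set of vertices. An *enclosure up to $T$* is a nonempty finite set $S$ of pairs $(c,z)$, with $c$ a vertex and $z\in\mathbb Z^d$, such that for each $(c,z)\in S$ with $c\notin T$:

- if $c$ is the attacker's, then $(c',z+w)\in S$ for some edge $c\xrightarrow{w}c'$;
- if $c$ is the defender's, then $(c',z+w)\in S$ for every edge $c\xrightarrow{w}c'$.

The vertices occurring in $S$ are *enclosed up to $T$*. We omit "up to $T$" when $T=\varnothing$.

A *zero walk* is a nonempty closed walk of weight $0$. A *refutation* is a subgraph without zero walks that contains all outgoing edges of its attacker vertices and exactly one outgoing edge of each of its defender vertices.

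Enclosures up to $T$ are closed under finite unions and under translating all their vectors. Two refutations can be combined by *giving priority* to the first, that is, by using its edges on all its vertices. A closed walk then stays in the first refutation or avoids it, so the result is a refutation.

**Lemma 8.** Let $H$ be a refutation containing $c$, and let $S$ be an enclosure up to $T$ containing $(c,0)$. Then $H$ has a path from $c$ to $T$ such that the endpoint and weight of each prefix form a pair in $S$. In particular, no vertex of a refutation is enclosed.

*Proof.* Let the attacker follow $S$ and the defender follow $H$. If the play never reaches $T$, then a pair of $S$ repeats, which gives a zero walk in $H$. ∎

For finite arenas, the next lemma is known [8, 13]. The proof is the edge-splitting argument of Kopczyński [14].

**Lemma 9.** An arena without enclosures has a refutation containing all vertices.

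*Proof.* There is no defender deadlock, since it would be enclosed. For finite arenas we use induction on the number of edges. If each defender vertex has one outgoing edge, then the arena is a refutation, because the prefixes of a zero walk would form an enclosure.

Otherwise, split the outgoing edges of a defender vertex $c$ into two nonempty sets. Keeping only one of the sets gives arenas $\mathcal A_1$ and $\mathcal A_2$. Suppose they have enclosures $S_1$ and $S_2$. The sets $Z_i=\{z\mid (c,z)\in S_i\}$ are nonempty, as neither $S_i$ is an enclosure of the whole arena. Both $S_1+Z_2$ and $S_2+Z_1$ carry exactly the vectors $Z_1+Z_2$ at $c$. Their union is therefore an enclosure of the whole arena, a contradiction. So the induction hypothesis applies to some $\mathcal A_i$.

In an infinite arena, take a finite vertex set $M$ and turn its successors outside $M$ into attacker deadlocks. The finite case gives a choice of defender edges on $M$ without zero walks inside $M$. König's lemma, applied along an exhausting sequence of such sets, gives a global choice. ∎

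### 3.2 The Algorithm

**Definition 10 (Periodic arena).** Fix a finite set $Q$ of *states*, each owned by one player, and finitely many *transitions* $(q,\delta,w,q')$ with $\delta\in\{-1,0,1\}$ and $w\in\mathbb Z^d$. Consider an arena whose vertices are pairs $(q,\ell)\in Q\times\mathbb N$ and whose edges are instances $(q,\ell)\xrightarrow{w}(q',\ell+\delta)$ of transitions. We call $\ell$ the *level* of the vertex and of the edge.

A set of vertices or edges is *periodic* if each state or transition occurs in it on an ultimately periodic set of levels. An arena or subgraph is *periodic* if its vertex and edge sets are.

This includes the configuration graphs of one-counter automata with zero tests. An arena is *uniform from $m$* if the same states occur on all levels $\ge m$ and the same transitions on all levels $>m$. We can make finitely many periodic sets uniform at once by *regrouping*, that is, by renaming $(q,p\ell+r)$ to $((q,r),\ell)$ for a common period $p$ and $0\le r<p$. This does not change which sets are periodic.

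**Theorem 11 (Periodic refutations).** Every periodic $d$-arena has a periodic refutation whose vertices are exactly those that are not enclosed. It is decidable whether a given vertex of a given periodic arena is enclosed.

The first claim yields the algorithm. We search in parallel for an enclosure and for a periodic refutation containing the vertex. Exactly one search succeeds.

When checking a candidate refutation $H$, only the absence of zero walks is not immediate. The transition sequences of nonempty paths of $H$ that begin and end in the same state form an effectively context-free language. A zero walk is such a sequence with $\sum\delta=0$ and $\sum w=0$. By Parikh's theorem [18], the vectors of transition counts form an effectively semilinear set, so this condition is decidable.

### 3.3 Correctness

We prove the first claim of Theorem 11 by induction on $d$. Most of the work goes into finding a periodic refutation at all.

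**Proposition 12.** Assume the first claim of Theorem 11 in all dimensions below $d$. Then every nonempty periodic $d$-arena $\mathcal A$ without enclosures has a nonempty periodic refutation.

*Proof.* Let $\mathcal A$ be uniform from $m_0$, and let $B$ be the finite set of its vertices of level at most $m_0$.

**Step 1: The defender can avoid $B$.** Let $Z$ be the set of vertices that are not enclosed up to $B$, and suppose $Z\ne\varnothing$. It is disjoint from $B$, and no attacker edge leaves it. The arena induced on $Z$ has no enclosure: adding enclosures up to $B$ behind the missing defender edges would give an enclosure up to $B$. So Lemma 9 gives a refutation with vertex set $Z$.

For each state $q$ occurring in $Z$, let $\ell_q$ be its least level there. At every $(q,\ell)$ with $\ell\ge\ell_q$, use the transitions that this refutation uses at $(q,\ell_q)$. They satisfy $\ell_q+\delta\ge\ell_{q'}$, so $\ell-\ell_q$ never decreases along the new edges. On a closed walk it is constant, so the walk is a shift of a closed walk in the original refutation. We have found a periodic refutation.

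From now on, every vertex is enclosed up to $B$.

**Step 2: A linear functional.** Let $H_0$ be a refutation containing all vertices. By Lemma 8, every vertex reaches $B$ in $H_0$. As $B$ is finite, $H_0$ has a strongly connected component $\Gamma$ that has no outgoing edges and contains some $c_0\in B$. If $\Gamma$ has no edge, it is an attacker deadlock and we are done.

Otherwise, the weights of the nonempty closed walks of $H_0$ at $c_0$ form a nonempty semigroup $\Sigma\subseteq\mathbb Z^d\setminus\{0\}$. In particular, $d\ge1$. The convex hull of $\Sigma$ avoids $0$, because a vanishing convex combination could be chosen rational and then scaled to an element of $\Sigma$. Hence there is a nonzero linear map $\lambda\colon\mathbb R^d\to\mathbb R$ with $\lambda\le0$ on $\Sigma$. It need not be rational.

For $c\in\Gamma$, let $h(c)$ be the supremum of $\lambda(z)$ over the weights $z$ of paths from $c$ to $c_0$ in $H_0$. This is finite, since one fixed path from $c_0$ to $c$ closes all of them. Set $h=+\infty$ outside $\Gamma$. Then

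$$\lambda(w)+h(c')\le h(c)\quad\text{for all edges } c\xrightarrow{w}c' \text{ of } H_0 \text{ with } c\in\Gamma. \tag{1}$$

**Step 3: Values.** We replace $h$ by a function that depends only on its values on $B$. For enclosures $S$ up to $B$, define

$$\mathrm{val}(S)=\min\{\lambda(z)+h(c)\mid (c,z)\in S,\ c\in B\},\qquad V(c)=\sup_{S\ni(c,0)}\mathrm{val}(S),$$

where $\min\varnothing=+\infty$. Then $V>-\infty$ everywhere and $V=h$ on $B$. By Lemma 8 and (1), $V\le h$ on $\Gamma$. Translating $S$ shows that

$$\lambda(z)+V(c)\ge\mathrm{val}(S)\quad\text{for all }(c,z)\in S. \tag{2}$$

For $c\notin B$, the value $V(c)$ is the maximum of $\lambda(w)+V(c')$ over the outgoing edges if $c$ is the attacker's, and the minimum if $c$ is the defender's. One inequality follows from (2), and the other by taking unions of translated enclosures.

Let $X=\{c\mid V(c)<\infty\}$, which contains $\Gamma$. The *slack* of an edge $c\xrightarrow{w}c'$ with $c\in X$ is $\lambda(w)+V(c')-V(c)$. Every attacker edge from $X$ has slack $\le0$, and every defender vertex in $X$ has an edge of slack $\le0$. Outside $B$ this follows from the previous paragraph. On $B\cap X\subseteq\Gamma$ it follows from (1) and $V\le h$.

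Let $\mathcal A_\le$ be the arena on $X$ formed by the edges of slack $\le0$. Its refutations are refutations of $\mathcal A$.

**Step 4: $\mathcal A_\le$ has no enclosure.** Suppose $S$ is one. The quantity $\lambda(z)+V(c)$ does not increase along edges of $\mathcal A_\le$. By keeping only the pairs that minimize it, we may assume it equals a constant $\mu$ on $S$.

Assume first that no vertex of $B$ occurs in $S$. For each $(c,z)\in S$ and each defender edge $c\xrightarrow{w}c'$ of positive slack, add an enclosure up to $B$ that contains $(c',z+w)$ and has value above $\mu$. The union is an enclosure of $\mathcal A$ up to $B$ with value above $\mu$. This contradicts (2).

So $S$ contains a pair $(c,z)$ with $c\in B$. Then $c\in\Gamma$ and $\lambda(z)+h(c)=\mu$. From this pair, let the attacker follow $S$ and the defender follow $H_0$. By (1), every pair $(c',z')$ reached satisfies
$$\lambda(z')+V(c')\le\lambda(z')+h(c')\le\mu .$$
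By induction, every edge taken has slack $\le0$ and the play stays in $S$ forever. This gives a zero walk in $H_0$, a contradiction.

By Lemma 9, $\mathcal A_\le$ has a refutation $H$ with vertex set $X$. The appendix uses $H$ to prove the following.

**Lemma 13 (Periodic values).** The set $X$ is periodic, and so are the sets of edges with negative slack and with zero slack.

**Step 5: Dropping a dimension.** In $\mathcal A_\le$, redirect each edge of negative slack to a new attacker deadlock on the level of its target. Then delete from all weights one coordinate on which $\lambda$ depends. By Lemma 13, this gives a periodic $(d-1)$-arena $\mathcal A_=$.

The total slack of a closed walk of weight $z$ is $\lambda(z)$, and deleting the coordinate is injective on $\ker\lambda$. So $\mathcal A_\le$ and $\mathcal A_=$ have the same zero walks, and their refutations containing all vertices correspond to each other. By Lemma 8, applied to $H$, the arena $\mathcal A_=$ has no enclosure. By assumption it has a periodic refutation containing all vertices, and hence so does $\mathcal A_\le$. ∎

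Applying Proposition 12 repeatedly need not exhaust the arena in finitely many rounds. We therefore consider all periodic refutations at once.

*Proof of Theorem 11.* Let the arena be uniform from $m_0$. Let $L$ be the set of vertices that are not enclosed, and let $Y$ be the union of the vertex sets of all periodic refutations. By Lemma 8, $Y\subseteq L$. Every finite subset of $Y$ lies in a single periodic refutation. Write $L_m$ and $Y_m$ for the sets of states on level $m$.

**$L$ and $Y$ are periodic.** Let $m,m'\ge m_0$. Suppose $L_m=L_{m'}$, and take an enclosure containing $(q,m+1)$. Shift its pairs of level $\ge m$ by $m'-m$ levels. The resulting vertices on level $m'$ are enclosed, so $(q,m'+1)$ is enclosed too. By symmetry, $L_{m+1}=L_{m'+1}$.

Suppose $Y_m=Y_{m'}$, and take a periodic refutation containing $(q,m+1)$. Shift its part above level $m$ by $m'-m$ levels. Edges leaving this part end in $Y_{m'}\times\{m'\}$. Add a periodic refutation containing this finite set, and give it priority. This shows $(q,m'+1)\in Y$, so by symmetry $Y_{m+1}=Y_{m'+1}$.

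As $Q$ has finitely many subsets, both sequences are ultimately periodic. We regroup so that the arena, $L$ and $Y$ are uniform from some level $m$.

**One periodic refutation covers $Y$.** Let $H_1$ be a periodic refutation containing all vertices of $Y$ of level at most $m$. Consider the finite $(d+1)$-arena on $Y_m$ whose edges are the transitions between these states that occur above level $m$, with weights $(\delta,w)$.

An enclosure of this finite arena, placed on sufficiently high levels, would be an enclosure of the arena induced on $Y$. Lemma 8 excludes this. So Lemma 9 gives a choice of defender transitions without zero walks. Use this choice on the vertices of $Y$ outside $H_1$. The result is a periodic refutation $H_Y$ with vertex set $Y$.

**$Y=L$.** Suppose not, and let $\mathcal A'$ be the periodic arena induced on $L\setminus Y$. No defender vertex of $\mathcal A'$ has an edge into $Y$, since it could then be added to $H_Y$. So all defender edges missing from $\mathcal A'$ lead to enclosed vertices. An enclosure of $\mathcal A'$ would thus extend to one of the whole arena, so there is none.

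Proposition 12 gives a nonempty periodic refutation of $\mathcal A'$. Attacker edges from $L$ stay in $L$, so those missing from $\mathcal A'$ lead into $Y$. Adding them and $H_Y$ gives a periodic refutation that is not contained in $Y$, a contradiction. ∎

## 4 Deciding Energy Parity Games

We now prove Theorem 5.1. We first remove priorities and minima, then turn selections into a single counter, and finally handle the lower bound on energies.

### 4.1 Removing Priorities and Minima

A *selection game* is a finite game graph without priorities whose edges add $0$, add or subtract a unit vector, or apply a selection of a pattern in $\Pi$. A set of configurations $(g,e)$ with $e\ge0$ is *closed* if some edge leads back into it from each of its attacker configurations, and every edge does so from each of its defender configurations. Let $\mathsf{Fin}(g)$ be the set of energies $e$ such that $(g,e)$ lies in a finite closed set.

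The next lemma combines the self-covering trees of Chatterjee, Randour and Raskin [7] with Jančar's encoding of priorities by counters [11].

**Lemma 14.** From a Π-game and a position $g_0$, one can compute a selection game, with additional components, and a position $g_0'$ such that:

1. $e\in\mathsf{Win}(g_0)$ if and only if $(e,0)\in\mathsf{Fin}(g_0')$;
2. all sets $\mathsf{Fin}(g)$ are upward-closed.

*Proof.* Add a component $t_i$ for each odd priority $i$, and change the game as follows.

- Put attacker positions $g^+\to g^-\to g$ in front of each position $g$.
- At $g^+$, add a loop incrementing $t_i$ for each odd $i>\mathrm{pr}(g)$. At $g^-$, add a decrementing loop for every component.
- Let the edge $g^-\to g$ decrement $t_{\mathrm{pr}(g)}$ if $\mathrm{pr}(g)$ is odd.
- Replace each addition edge into $g$ by a path of unit steps into $g^+$ that changes each component monotonically.
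- Let each pattern edge into $g$ lead instead to a new defender position, which has one edge into $g^+$ for each selection of the pattern.
- Add an attacker position $g_0'$ with an incrementing loop for each $t_i$ and an edge to $g_0^+$.

For claim 2, let $(g,e)$ lie in a finite closed set $S$, and let $e'\ge e$. From $(g,e')$, the attacker copies her moves in $S$. Every cycle that avoids the positions $g^-$ consists of incrementing loops. So within $|S|$ steps the play reaches a defender deadlock or a position $g^-$. At the latter she discards her surplus and enters $S$.

For claim 1, suppose first that $(g_0',(e,0))$ lies in a finite closed set $S$. In the Π-game, the attacker maintains a shadow play inside $S$ whose original components are at most the real energy. At a pattern edge, she lets the shadow defender pick a selection that attains the minima. As $S$ is finite, the shadow play leaves each added position eventually.

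The real play therefore keeps its energy nonnegative and can end only in a defender deadlock. If its least recurring priority were an odd $i$, then $t_i$ would be decremented infinitely often and incremented finitely often, which is impossible.

Conversely, take the tree of plays of a winning strategy from $(g_0,e)$. Call a node $y$ a *repeat* if it has a proper ancestor $x$ with the same position, of even priority, such that $e_x\le e_y$ and no smaller priority occurs between them. By Dickson's lemma, every infinite branch has a repeat. Cut each branch at its first repeat $y$, and redirect the edge into $y$ to $x$. By König's lemma, the resulting graph is finite.

Each node on a closed walk lies between such a pair $x,y$ whose redirected edge the walk uses. Hence the least priority on every closed walk is even.

Let $t_i(x)$ be the largest number of nodes of priority $i$ on a walk that starts at a successor of $x$ and avoids priorities below $i$, or $0$ if there is no such walk. This number is finite. For an edge $x\to x'$ with $\mathrm{pr}(x')\ge i$ we have $t_i(x)\ge t_i(x')$, strictly if $\mathrm{pr}(x')=i$.

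So, whichever selection the defender picks, the attacker can use the loops to get from $(g_x,e_x,t(x))$ to $(g_{x'},e_{x'},t(x'))$. She reaches the root configuration from $g_0'$ in the same way. These configurations and the intermediate ones form a finite closed set. ∎

### 4.2 From Selections to One Counter

Assume that $\Pi$ is not doubly erasing, and let $n$ now denote the dimension of the selection game. Along a play, record the composition $F=f_1\circ\dots\circ f_r$ of the selections applied so far, starting with the identity.

By Lemma 6, at most one pair of distinct components satisfies $F(i)=F(j)$. We call them *twins*. The key observation is that **if $F$ has twins and the next selection $f$ omits a component, then that component is a twin.** Otherwise $F\circ f$ would take at most $n-2$ values.

We write the energy as
$$e=b\circ F+s,\qquad b_o=\min\{e_i\mid F(i)=o\}.$$
If $o$ has left the image of $F$, then $b_o$ keeps its last value. The *surplus* $s$ is zero except possibly at one twin. A unit step changes $b$ and $s$ by at most one unit each, in a way determined by $F$ and the support of $s$.

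We insert a new position on each selection edge. If there are twins and the selection $f$ omits one of them, this position forces unit steps that move the omitted twin towards the other until they are equal. These steps keep the energy nonnegative and do not affect $e\circ f$. Afterwards $s=0$ or $f$ is a permutation. In both cases, $f$ acts as $(F,s)\mapsto(F\circ f,s\circ f)$ and leaves $b$ unchanged.

The triples $c=(g,F,s)$ thus form a computable periodic $n$-arena $\mathcal A$. The level is the sum of the entries of $s$. The state consists of $g$, $F$ and the support of $s$. The weight of an edge is the change of $b$.

Call a pair $(c,b)$ with $b\in\mathbb N^n$ *good* if it lies in an enclosure all of whose vectors are nonnegative. By construction, $((g,F,s),b)$ is good exactly if $b\circ F+s\in\mathsf{Fin}(g)$. For a position inserted on an edge with selection $f$ and target $g'$, read $\mathsf{Fin}(g)$ as $\{e\mid e\circ f\in\mathsf{Fin}(g')\}$.

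These finitely many sets are upward-closed, so some $K$ bounds all entries of their minimal elements. This gives:

$(\ast)$ Replacing an entry of $b$ above $K$ by another number above $K$ does not change whether $(c,b)$ is good.

### 4.3 Handling the Lower Bound

We abstract large values by $\omega$, in the spirit of [2, 5].

**Lemma 15.** Goodness is decidable in periodic arenas that satisfy $(\ast)$ for some $K$. The number $K$ need not be given.

*Proof.* For any $K$, let $[b]$ be $b$ with all entries above $K$ replaced by $\omega$, where $\omega$ absorbs addition. The periodic arena $\mathcal A_K$ has vertices $(c,a)$ with $a\in(\{0,\dots,K\}\cup\{\omega\})^n$. An edge $c\xrightarrow{w}c'$ gives an edge of weight $w$ from $(c,a)$ to $(c',[a+w])$, or to an attacker deadlock if $a+w$ has a negative entry.

We claim that $(c,b)$ is good exactly if $(c,[b])$ is enclosed in $\mathcal A_K$ for every $K$. Then Theorem 11 semi-decides that a pair is not good, and enumerating enclosures semi-decides that it is good.

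Let $S$ be a nonnegative enclosure of $\mathcal A$. The pairs $((c,a),b)$ with $(c,b)\in S$ and $a_o\in\{b_o,\omega\}$ for all $o$ form an enclosure of $\mathcal A_K$. This proves one direction.

For the other, let $K$ satisfy $(\ast)$. Call $(c,a)$ *bad* if the pairs $(c,b)$ with $[b]=a$ are not good. Suppose that a bad vertex occurs in an enclosure $S$ of $\mathcal A_K$. Among the bad vertices in $S$, choose one whose set $\Omega$ of $\omega$-entries is maximal. Let $S_0\subseteq S$ consist of the pairs whose vertex is bad and has exactly these $\omega$-entries.

Fix $N$ such that $N+z_o>K$ for all vectors $z$ in $S$ and all $o$. Map $((c,a),z)\in S_0$ to $(c,b)$, where $b_o=N+z_o$ for $o\in\Omega$ and $b_o=a_o$ otherwise.

Consider an edge that leads from this pair to $((c',a'),z+w)\in S$. Then $b+w\ge0$ and $[b+w]=a'$. If $(c',a')$ is not bad, then $(c',b+w)$ is good. If it is bad, then by maximality of $\Omega$ the new pair lies in $S_0$, and its image is $(c',b+w)$. So the image of $S_0$ extends to a nonnegative enclosure. This contradicts badness. ∎

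*Proof of Theorem 5.1.* Lemma 14, Section 4.2 and Lemma 15 decide the known initial credit problem.

Valk and Jantzen [20] show that the minimal elements of an upward-closed set $U\subseteq\mathbb N^n$ are computable if one can decide, for each $a\in(\mathbb N\cup\{\omega\})^n$, whether $U$ contains a vector $\le a$. For $U=\mathsf{Win}(g)$, add an attacker position of odd priority with an edge to $g$ and an incrementing loop for each $\omega$-entry of $a$. Then ask whether the attacker wins there from $a$ with each $\omega$ replaced by $0$. ∎

## 5 Erasing Two Resources

We use the shrinking-budget idea known from reset nets and lossy counter machines [10, 17]. Challenges by the defender make one simultaneous reset sufficient.

*Proof of Theorem 5.2.* There are two components $x_1,x_2$ and a composition $\rho$ of patterns that maps every vector of $\mathbb N^k$ supported on them to $0$. Outside applications of $\rho$, we keep the other $k-2$ components at zero. So $\rho$ resets $x_1$ and $x_2$. We add a budget $y$ and a clock $t$.

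Let $M$ be a deterministic two-counter machine started with empty counters. We simulate it by a game in which all priorities are $0$.

- Each instruction first moves one unit from $y$ to $t$.
- An increment moves one unit from $y$ to $x_i$.
- At a test-and-decrement of $x_i$, the attacker either moves one unit from $x_i$ to $y$ and takes the nonzero branch, or claims that $x_i=0$.
- The defender either accepts the claim, and the zero branch is taken, or challenges it.
- After a challenge, the attacker may use loops that move units from $x_{3-i}$ and from $t$ to $y$. Then $\rho$ is applied and the simulation restarts.
- The halting state is a defender deadlock.

The sum $x_1+x_2+y+t$ is preserved, except that $\rho$ subtracts $x_1+x_2$.

If $M$ halts after $N$ steps, the attacker wins from $y=2N$ and zero elsewhere. She makes only true claims and runs the loops to their end, so each restart has the initial energy.

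If $M$ does not halt, the defender challenges exactly the false claims. The loops cannot run forever, and each such challenge lowers the sum. So there are only finitely many challenges. After the last one, the simulation is faithful and never halts. The clock keeps growing, and the attacker runs out of budget whatever its initial value was.

Hence $M$ halts exactly if the Pareto front of the initial position contains a vector that is zero outside $y$. Now add an attacker position of priority $1$ with a loop incrementing $y$ and an edge to the initial position. The attacker wins there with energy $0$ exactly if $M$ halts. ∎

## 6 Instances

### 6.1 Caps and Copies

**Corollary 16.** Suppose each pattern in $\Pi$ is a single cap $e_i\leftarrow\min\{e_i,e_j\}$ or a single copy $e_i\leftarrow e_j$, with $i\ne j$. Represent it by an arc $j\to i$. The known initial credit problem for Π-games is decidable exactly if all arcs have the same head or the arcs form one cycle of length two. In these cases, Pareto fronts are computable.

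*Proof.* Take a vector with two nonzero entries. If all arcs have the same head, one of these entries is never changed. If the arcs form a cycle of length two, then either one of the entries lies outside it, or both lie on it and stay nonzero.

In every other case there are arcs $j\to i$ and $j'\to i'$ with $i\ne i'$ and $j'\ne i$. Applying the second pattern and then the first erases any vector supported on $\{i,i'\}$. Theorem 5 gives the claim. ∎

This covers Example 1 and the espresso game of [16], with any parity objective and any number of further additive resources.

Theorem 5 also covers patterns that change many components. For instance, $(x,y,z)\mapsto(z,z,y)$ overwrites all three, but on its own it is not doubly erasing.

### 6.2 Resets

**Corollary 17.** Energy parity games of any dimension with vector addition and resets of one fixed component have computable Pareto fronts. With two resettable components, the known initial credit problem is undecidable, even if the two are only ever reset together.

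*Proof.* Replace the reset by a cap with a new component that is never changed. Apply Corollary 16, and keep the minimal budgets that are zero in the new component. The second claim is the construction of Section 5. ∎

## 7 Conclusion

For every finite set of minimum patterns, we determined whether the Pareto fronts of energy parity games are computable. This answers the parity question of Lemke and Bisping for their addition and minimum updates over $\mathbb N^n$. When two resources cannot be erased, all the nonlinear behavior fits into one counter. Bounding games with one counter are decidable in every dimension, although energy games with one counter are not [1].

Three questions remain. Our algorithm searches for certificates of unknown size, so it gives no upper bound to compare with the 2-EXPTIME-hardness inherited from vector addition [6]. Theorem 5.2 does not classify the unknown initial credit problem for doubly erasing patterns. Finally, we have not treated the multiplicative updates that [16] also permits.

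## Appendix

### Periodic Values

**Lemma 13 (Periodic values).** The set $X$ is periodic, and so are the sets of edges with negative slack and with zero slack.

Comparing a play with a shifted copy is an idea from the belt theorem for one-counter nets [12] and its extension in [1]. Those results have one integer-valued energy. Here the weights $\lambda(w)$ are real, and the attacker must also keep $d$ other sums bounded, so we give a full proof.

We use one result from nonlinear Perron–Frobenius theory (see [15] for its history).

**Fact** [3, Theorem 2.1]. If $\Phi\colon\mathbb R_{\ge0}^N\to\mathbb R_{\ge0}^N$ is continuous, order-preserving and positively homogeneous, then every bounded orbit of $\Phi$ converges to a periodic orbit.

*Proof of Lemma 13.* Steps 3 and 4 of Proposition 12 provide the following.

- **(V1)** For each vertex $c$ and real $\theta<V(c)$, some enclosure up to $B$ contains $(c,0)$ and satisfies $\lambda(z)+V(c')>\theta$ for all its pairs $(c',z)$.
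- **(V2)** $H$ is a refutation with vertex set $X$. Its edges have slack $\le0$, and its defender edges from vertices outside $B$ have slack $0$.

**Coupling two levels.** Let $m,m'\ge m_0$ and $j\ge0$. Let $(q,m+j)\in X$ and $\theta<V(q,m'+j)$. Play the same transitions from $(q,m+j)$ and from $(q,m'+j)$. The defender follows $H$ in the first play, and the attacker follows an enclosure from (V1) in the second.

As in Lemma 8, the first play reaches level $m$, and we stop as soon as it does. Each of its prefixes, with weight $z$ and endpoint $(q',m+j')$, satisfies

$$\lambda(z)+V(q',m+j')\le V(q,m+j)\qquad\text{and}\qquad\lambda(z)+V(q',m'+j')>\theta. \tag{3}$$

**A. The set $X$ is periodic.** Suppose $V(\cdot,m')\le V(\cdot,m)+\kappa$ for a real $\kappa$. Applying (3) to the whole play shows that $V(\cdot,m'+j)\le V(\cdot,m+j)+\kappa$ for all $j\ge0$.

Choose distinct levels $m,m+p\ge m_0$ on which $X$ has the same states. For large $\kappa$, the hypothesis holds in both directions. So $X$ has period $p$ from level $m$ on, and $|V(q,\ell+p)-V(q,\ell)|\le\kappa$ on this part of $X$.

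After regrouping and enlarging $m_0$, we may assume that the arena is uniform from $m_0$, that $B$ lies below $m_0$, and that $X$ has the same state set $Q_X$ on all levels $\ge m_0$. For $q\in Q_X$, the function $V(q,\cdot)$ is Lipschitz on these levels. The coupling remains valid.

**B. A maximum principle.** Call a nonempty set $C\subseteq Q_X$ *isolated* if $|V(q,\ell)-V(q',\ell)|\to\infty$ as $\ell\to\infty$, for all $q\in C$ and $q'\in Q_X\setminus C$. Then there is $m_C\ge m_0$ such that, above level $m_C$, every edge from a state in $C$ to a state outside $C$ has slack of absolute value greater than $1$.

Fix $m,m'\ge m_C$, and put $D(q,j)=V(q,m'+j)-V(q,m+j)$. We claim that

$$D(q,j)\le\max_{q'\in C}D(q',0)\qquad\text{for all } q\in C,\ j\ge0. \tag{4}$$

Let $\sigma$ be the supremum of the left side, which is finite by the Lipschitz property. For $0<\varepsilon<1/2$, choose $q\in C$ and $j$ with $D(q,j)>\sigma-\varepsilon$. Run the coupling with $\theta=V(q,m'+j)-\varepsilon$. For a prefix ending in $(q',m+j')$, let $r$ and $r'$ be the total slacks in the first and second play. By (3),
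$$r\le0,\qquad r'>-\varepsilon,\qquad r'-r=D(q',j')-D(q,j).$$

As long as $q'\in C$, this gives $r'<\varepsilon$. If the next step is the defender's, it has slack $0$ in the first play. If it is the attacker's, it has slack in $(-2\varepsilon,0]$ in the second play. In both cases it stays in $C$.

So the play ends in some $q'\in C$ with $D(q',0)=D(q,j)+r'-r>\sigma-2\varepsilon$. Letting $\varepsilon\to0$ proves (4).

**C. Linear growth.** We show that each $q\in Q_X$ has a *slope* $\alpha_q$ such that $V(q,\ell)-\alpha_q\ell$ is bounded.

Suppose $Q_X=P\uplus R$ with $R\ne\varnothing$, where the states in $P$ have slopes at most $\alpha$, and $V(q,\ell)-\alpha\ell\to+\infty$ for $q\in R$. Initially this holds for $P=\varnothing$ and sufficiently small $\alpha$. We show how to enlarge $P$.

The set $R$ is isolated. Let $m=m_R$ and
$$\nu(p)=\min_{q\in R}\big(V(q,m+p)-V(q,m)\big).$$
By (4), with the two levels exchanged,

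$$V(q,\ell+p)-V(q,\ell)\ge\nu(p)\qquad\text{for all } q\in R,\ \ell\ge m,\ p\geq 0. \tag{5}$$

So $\nu$ is superadditive. By Fekete's lemma, $\beta=\lim_p\nu(p)/p=\sup_{p\ge1}\nu(p)/p$ exists. It is finite and greater than $\alpha$. The main point is to show that $\nu(p)-\beta p$ is bounded below.

Fix $\gamma\in(\alpha,\beta)$. For $q\in R$ we have $V(q,\ell)-\gamma\ell\to+\infty$. Let $u(q)$ be the minimum of this function over $\ell\ge m$, and let $\ell_q$ be the least level attaining it. Call $q$ *grounded* if $\ell_q=m$.

For each $q\in R$ that is not grounded, *keep* the transitions that $H$ uses at $(q,\ell_q)$. They lead into $Q_X$. A kept transition $(q,\delta,w,q')$ with $q'\in R$ satisfies

$$\lambda(w)+\gamma\delta+u(q')\le u(q), \tag{6}$$

and equality implies $\ell_q+\delta\ge\ell_{q'}$.

No nonempty closed sequence of kept transitions has $\sum w=0$ and $\sum\delta=0$. Indeed, summing (6) would force equality throughout. Summing $\ell_q+\delta\ge\ell_{q'}$ would then force $\ell_q+\delta=\ell_{q'}$ throughout, which gives a zero walk in $H$.

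We claim that every $q\in R$ reaches a grounded state along kept transitions. Suppose that $q$ does not, and take any $\ell>m$. From $(q,\ell)$, let the defender use the kept transitions, and let the attacker follow (V1) with $\theta=V(q,\ell)-1$. By the previous paragraph, the play reaches a vertex $(q',\ell')$ with $\ell'=m$ or $q'\in P$. Stop at the first such vertex, and let $z$ be the weight of the play.

At this vertex, $V(q',\ell')\le\gamma\ell'+O(1)$. Summing (6) over all steps but the last gives $\lambda(z)+\gamma(\ell'-\ell)\le O(1)$. Neither constant depends on $\ell$. Therefore
$$V(q,\ell)-1<\lambda(z)+V(q',\ell')\le\gamma\ell+O(1),$$
which contradicts $V(q,\ell)-\gamma\ell\to+\infty$.

So every $q\in R$ reaches a grounded state in fewer than $|Q|$ steps. By (6),
$$u(q)\ge\min_{q'\in R}V(q',m)-\gamma m-|Q|\big(\max_w|\lambda(w)|+|\gamma|\big),$$
where $w$ ranges over the weights of transitions. This bound is uniform for $\gamma\in(\alpha,\beta)$. Letting $\gamma\to\beta$ shows that $V(q,\ell)-\beta\ell$ is bounded below for $q\in R$. Hence so is $\nu(p)-\beta p$.

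By (5), each function $V(q,\ell)-\beta\ell$ with $q\in R$ can now fall by at most a constant from any level to any later one. It is therefore bounded or tends to $+\infty$. As $\nu(p)\le\beta p$, at least one of these functions is bounded. Move the corresponding states to $P$ and replace $\alpha$ by $\beta$. After finitely many rounds, $P=Q_X$.

**D. Exact periodicity.** Let $C$ be the set of all states with a given slope $\alpha$. It is isolated, and $U(q,\ell)=V(q,\ell)-\alpha\ell$ is bounded for $q\in C$. Define $\Phi$ on $\mathbb R^C_{\ge0}$ by
$$\Phi(x)_q=\inf_{m\ge m_C}\ \max_{q'\in C}\ x_{q'}\exp\big(U(q,m+1)-U(q',m)\big).$$
This map is order-preserving and positively homogeneous. It is Lipschitz because $U$ is bounded. By (4) with $j=1$, it sends $\exp U(\cdot,\ell)$ to $\exp U(\cdot,\ell+1)$ for $\ell\ge m_C$, the infimum being attained at $m=\ell$.

By the Fact, $U=U^*+\Delta$, where $U^*$ is real-valued and periodic in $\ell$, and $\Delta\to0$. It remains to show that $\Delta$ is eventually zero.

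For an edge within $C$, define its *limit slack* by using $\alpha\ell+U^*$ in place of $V$. Limit slacks take finitely many values. Choose $\eta\in(0,1)$ below the absolute values of all nonzero ones, and choose $m\ge m_C$ such that $|\Delta|<\eta/4$ from level $m$ on.

Take a vertex $c$ above level $m$ with state in $C$, and let $0<\varepsilon<\eta/2$. The coupling with $m'=m$ and $\theta=V(c)-\varepsilon$ gives a path from $c$ to a vertex $c'$ on level $m$. Each of its edges, and the path as a whole, has slack in $(-\varepsilon,0]$.

The path therefore stays in $C$. Its limit slacks have absolute value below $\varepsilon+\eta/2<\eta$, so they vanish. Hence its total slack is $\Delta(c')-\Delta(c)$, and $|\Delta(c')-\Delta(c)|<\varepsilon$.

As $\varepsilon$ was arbitrary, $\Delta(c)$ is one of the finitely many values that $\Delta$ takes on level $m$. Together with $\Delta\to0$, this gives $\Delta=0$ on all sufficiently high levels.

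Thus, for each $q\in Q_X$, the function $V(q,\ell)$ is eventually $\alpha_q\ell$ plus a periodic function. On each residue class of a common period, the slack of a transition is then eventually $+\infty$ or an affine function of $\ell$. Its sign is eventually constant on that class, which proves the lemma. ∎
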